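# Sharp Thresholds for Dimensionality Recovery by Variational Bayesian PCA at Proportional Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian PCA selects the dimensionality and estimates the noise variance by minimizing one objective, which can have several local minima. Its known recovery guarantees are proved for a bounded true rank. We study an $L\times M$ matrix with $L/M\to\alpha\in(0,1]$ and true rank asymptotic to $\xi L$, where $0<\xi<1/(1+\alpha)$. The noise is i.i.d. with a finite fourth moment, and the signal has norm $O(\sqrt M)$. We determine the exact worst-case threshold on the weakest signal component for three estimators: the smallest local minimizer, a global minimizer, and an arbitrary local minimizer. Above its threshold, each estimator almost surely recovers the rank of every signal. Below it, the estimator fails for some signal. The thresholds are defined by integrals of an explicit density, because signals with equal singular values turn out to be least favorable. As $\xi\to1/(1+\alpha)$, the first threshold grows polynomially, the second grows exponentially, and the third is infinite.

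## 1 Introduction

Variational Bayesian PCA [4] prunes unnecessary components automatically. In its empirical version (EVB), both the prior variances and the noise variance are learned from the data. Nakajima, Tomioka, Sugiyama and Babacan [12] reduced EVB to a one-dimensional search over the noise variance. Their main theorem states that local search recovers the true rank $H^*$ in the large-scale limit if

$$\xi<\frac1{\underline x}\qquad\text{and}\qquad \nu>\frac{\underline x-1}{1-\underline x\xi}-\alpha. \tag{1}$$

Here $\xi=H^*/L$, and $\underline x$ depends only on $\alpha$. The quantity $\nu$ is the smallest nonzero squared singular value of the signal, divided by $M$ and by the noise variance. The journal version [13] improves the left side of the second inequality to $\nu+\alpha/\nu$, for $\nu>\sqrt\alpha$. To our knowledge, this is the strongest published guarantee for EVB. Results on other rank selection criteria include [1, 3, 8].

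Both [12] and [13] keep $H^*$ bounded, and retain $\xi$ only as a finite-size correction. When $\xi$ stays positive, the signal eigenvalues interact and form a bulk. The objective then depends nonlinearly on the whole signal spectrum, and it is unclear which spectrum is hardest for a given $\nu$.

In this paper, we replace (1) by sharp conditions for every $0<\xi<1/(1+\alpha)$, under the noise and norm assumptions of Section 2.1. Larger values of $\xi$ are ruled out by Theorem 4 of [12]. We prove that it suffices to examine signals with equal singular values (Theorem 2). This gives the exact worst-case thresholds for local and global search (Theorem 3). For small $\xi$, they exceed the bounded-rank value by order $\sqrt\xi$. For large $\xi$, global minimization needs an exponentially stronger signal than a local search started from a small noise variance (Corollary 1).

We use the limit law of Dozier and Silverstein [7], parametrized as in [11]. Viewing this parametrization as a conformal map follows Biane [2]. We also borrow the hull-removing maps of Loewner theory [10] and the classical single-crossing argument [9]. The main new steps are Lemmas 4 and 5, which make that argument applicable to EVB.

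## 2 Formulation

In this section, we specify the model and recall the EVB solution.

### 2.1 Signal-Plus-Noise Model

We observe $V=U^*+\mathcal E\in\mathbb R^{L\times M}$, with $L\le M$. The *large-scale limit* refers to the following assumptions as $L\to\infty$.

- The signal $U^*$ is deterministic, has rank $H^*$, and satisfies $\|U^*\|^2=O(M)$.
- We have $L/M\to\alpha\in(0,1]$ and $H^*/L\to\xi\in(0,1/(1+\alpha))$.
- The noise $\mathcal E$ is a corner of an infinite array of i.i.d. centered variables with positive variance and finite fourth moment.
- The model rank $H$ satisfies $H^*\le H\le L$.

EVB is scale equivariant, so we set the true noise variance to one. The algorithm does not know this value.

Let $y_1\ge\dots\ge y_L$ be the eigenvalues of $VV^\top/M$. We call the nonzero eigenvalues $\nu_1\ge\dots\ge\nu_{H^*}$ of $U^*U^{*\top}/M$ the *strengths*, and write $\rho_L$ for their empirical law. A signal is *flat* if its strengths are all equal.

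### 2.2 Empirical Variational Bayesian Solution

Let $\Phi(x)=\log(1+x)/x-1/2$, and let $\underline\tau$ be the zero of the decreasing function $\Phi(\tau)+\Phi(\tau/\alpha)$. Put

$$x_\pm=(1\pm\sqrt\alpha)^2,\qquad \underline x=1+\alpha+\underline\tau+\alpha/\underline\tau,$$
$$\tau(x)=\tfrac12\Big(x-1-\alpha+\sqrt{(x-x_+)(x-x_-)}\Big).$$

Thus $x=1+\alpha+\tau(x)+\alpha/\tau(x)$. At finite size, these definitions use $L/M$ in place of $\alpha$.

**Proposition 1** ([12, Theorems 2 and 3]). *Given a noise variance $s$, EVB keeps component $j\le H$ if and only if $y_j\ge s\underline x$. Its objective for $s$ is*

$$\widehat\Omega(s)=\frac1L\sum_{j\le H}\psi(y_j/s)+\frac1L\sum_{j>H}\psi_0(y_j/s),$$

*where $\psi_0(x)=x-\log x$ and, with $\tau=\tau(x)$,*

$$\psi(x)=\psi_0(x)+1_{\{x\ge\underline x\}}\big(\log(1+\tau)+\alpha\log(1+\tau/\alpha)-\tau\big).$$

The constants $-\log y_j$ may be dropped. We write $\widehat H$ for the number of components kept. Differentiation gives $x\psi'(x)=g(x)-1$, where

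$$g(x)=\begin{cases}x,&x<\underline x,\\ x-\tau(x)=1+\alpha+\alpha/\tau(x),&x\ge\underline x.\end{cases}$$

The function $g$ jumps down at $\underline x$, and $-g'=\alpha/(\tau^2-\alpha)$ beyond that point. The ratio $g(x)/x$ is non-increasing. Away from finitely many kinks,

$$s\widehat\Omega'(s)=1-\widehat G(s),\qquad \widehat G(s)\ge\frac1L\sum_{j=1}^Lg(y_j/s), \tag{2}$$

with equality when $y_j<s\underline x$ for all $j>H$.

We will use the bound

$$\underline\tau^2>6\alpha. \tag{3}$$

To prove it, let $k(x)=(6+3x)/(6+6x+x^2)$. The derivative of $\log(1+x)-xk(x)$ is $x^4/[(1+x)(6+6x+x^2)^2]$, so $\Phi>k-1/2$. Since $k(x)+k(6/x)=1$, the sum $\Phi(\tau)+\Phi(\tau/\alpha)$ is positive at $\tau^2=6\alpha$.

## 3 Spectrum in the Large-Scale Limit

In this section, we describe the limiting spectrum and its response to a change of the signal.

### 3.1 Closed-Form Description

Let $\rho$ be a finitely supported law on $(0,\infty)$, with smallest atom $\nu_-$ and largest atom $\nu_+$. The symbol $E$ denotes the average over $\nu\sim\rho$. Put

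$$h=\alpha\xi,\qquad p=\alpha-h,\qquad q=1-h,\qquad C(w)=1-hE\frac1{\nu-w},$$
$$A=C+p/w,\qquad P=wC+q=wA+1-\alpha,$$
$$\phi(w)=AP=wC^2+(p+q)C+pq/w.$$

Note that $h(1+\alpha)<\alpha$, and hence $h<\sqrt\alpha/2$. The Dozier–Silverstein law $\mu=\mu_\rho$ is the probability law on $[0,\infty)$ whose transform $m(z)=\int(z-y)^{-1}d\mu(y)$ satisfies, for large $z$,

$$\alpha m(z)=1-1/A(w),\qquad \phi(w)=z,\qquad w\sim z. \tag{4}$$

**Proposition 2** ([5, 7, 14]). *The following hold almost surely.*

*(a) The Lévy distance between the empirical law of the $y_j$ and $\mu_{\rho_L}$ tends to zero.*

*(b) $\|\mathcal E\|^2/M\to x_+$.*

*(c) All $y_j$ lie within $o(1)$ of $\{0\}\cup\operatorname{supp}\mu^{(L)}$, where $\mu^{(L)}$ is defined by (4) with parameters $L/M$, $H^*/L$ and $\rho_L$.*

Part (a) is [7, Theorem 1.1] when $\rho_L$ converges. The general form follows by taking subsequences and using the standard concentration of the empirical transform for independent columns. Part (b) is from [14].

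Part (c) follows from the sharp matrix concentration theorem in [5, Section 2.3]. For bounded noise entries, that theorem puts the spectrum of the Hermitian dilation of $V/\sqrt M$ within $o(1)$ of the spectrum of its free model, with summable failure probability. Truncation and (b) remove the boundedness assumption.

To identify the free model, rotate $U^*$ to diagonal form and delete the diagonal noise entries, at a cost of $O(M^{-1/2})$ in norm. The real and complex models then have the same Dyson equation on the algebra of matrices with diagonal blocks, and hence the same spectrum. The complex model is the limit of Gaussian models with mean $U^*\otimes I/\sqrt M$. By [7], its squared spectrum is $\operatorname{supp}\mu^{(L)}$, apart from zero.

We next extend (4) to the real axis. For $w=u+iv$, write

$$r=|w|,\qquad R=r^2,\qquad \ell_t=|w-t|^2,$$
$$J=hE\frac\nu{\ell_\nu},\qquad X=hRE\frac1{\ell_\nu},\qquad c=1-J,\qquad F=J+\frac{\sqrt{(p+X)(q+X)}}r.$$

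Then $A=c+\bar w(p+X)/R$ and $P=cw+q+X$, so

$$\phi=c^2w+\frac{(p+X)(q+X)}R\,\bar w+c(p+q+2X). \tag{5}$$

On $\mathcal D=\{v>0,\ F<1\}$ we have $\operatorname{Im}\phi>0$. On its boundary $\phi$ is real and finite, and $\phi(w)\sim w$ at infinity. Thus $\phi$ is a proper map of degree one from $\mathcal D$ onto the upper half-plane.

The inverse $w(z)$ extends to the real axis, jointly continuously in $z$ and the parameters. Indeed, each cluster set is connected and consists of roots of one polynomial. For real $y$, the quantities $v,R,\ell_t,\dots$ are evaluated at $w(y)$. Since $\alpha zm=z-P$, the density of $\mu$ is

$$\mu'(y)=\frac{cv}{\pi\alpha y}. \tag{6}$$

There is no atom at zero: $\alpha\mu\{0\}=-P(w(0))$, and $AP=0$ forces $P\in\{0,1-\alpha\}$. Where $v>0$ we have $F=1$, and (5) gives $y\ge2c^2(u+r)\ge c^2v^2/r$. Therefore $\mu'(y)=O(y^{-1/2})$, uniformly for bounded $\nu_+$.

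Now vary $\tilde\rho=(1-\xi)\delta_0+\xi\rho$. Differentiating $\phi(w)=z$ and $w=z(1-\alpha m)^2-(1-\alpha)(1-\alpha m)$ gives

$$\dot m(z)=w'(z)\int\frac{d\dot{\tilde\rho}(\nu)}{w-\nu}.$$

Hence the variation of $\int\log(z-y)\,d\mu$ is $\int\log(w-\nu)\,d\dot{\tilde\rho}$. Taking imaginary parts on the real axis gives the variation of $\pi\mu((y,\infty))$.

For $f$ of locally bounded variation, put $\mathcal L_f[\varphi]=\pi^{-1}\int\varphi\,v\,df$. If an atom $\nu$ of weight $\rho_\nu$ is moved, then

$$\partial_\nu\int f\,d\mu=\xi\rho_\nu\,\mathcal L_f[1/\ell_\nu]. \tag{7}$$

For $\rho=\delta_t$, we similarly obtain

$$\partial_\xi\int f\,d\mu=\frac1\pi\int\vartheta\,df,\qquad \vartheta=\arg(w-t)-\arg w\in[0,\pi]. \tag{8}$$

### 3.2 Gap Between Noise and Signal

On $(0,\nu_-)$, both $J$ and $X$ are power series with nonnegative coefficients, so $F$ is strictly convex in $\log w$. Thus $\{F<1\}$ meets $(0,\nu_-)$ in an interval $(r_b,r_a)$. When this interval is nonempty, $b=\phi(r_b)$ and $a=\phi(r_a)$ are the ends of a gap in $\mu$.

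Put $C_0=C(0)<1$. On $(0,r_a]$ we have $0<c\le C\le C_0$, $C'<0$, and

$$\phi'=c^2-(p+X)(q+X)/R=C^2-pq/w^2+C'(2wC+p+q). \tag{9}$$

So $\phi$ decreases on $(0,r_b)$, and $\phi'(r_b)=0$ gives $r_bC(r_b)\ge\sqrt{pq}$. Evaluating $\phi$ at a point $w\le r_b$ with $wC=\sqrt{pq}$ yields

$$b\le C_0(\sqrt p+\sqrt q)^2\le C_0x_+. \tag{10}$$

Raising an atom lowers $F$ and raises $\phi$ on $(r_b,r_a]$, so it raises $r_a$ and $a$. For $\rho=\delta_t$, the edge $a(t)$ increases continuously, from a value at most $x_+$ when the gap opens, to infinity. Define $\nu_0$ by $a(\nu_0)=\underline x$. **From now on, all laws $\rho$ satisfy $\nu_-\ge\nu_0$.**

**Lemma 1.** *We have $r_a^2\ge\underline\tau\nu_-$ and $\nu_->r_a>\underline\tau+4h$.*

(Proof) By monotonicity, we may take $\rho=\delta_t$. Put $w=r_a$ and $\Delta=t-w$, so that $C=1-h/\Delta$. Since $w>\sqrt{pq}$ and $\underline x\le a\le w+1+\alpha+pq/w$, we have $w\ge\underline\tau$. Next,

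$$a=\phi(w)-\Delta\phi'(w)=1+\alpha+2w-t+t\Big(\frac{pq}{w^2}-\frac{h^2}{\Delta^2}\Big). \tag{11}$$

Thus $\underline\tau+\alpha/\underline\tau\le2w-t(1-\alpha/w^2)$. If $t>2w-\underline\tau$, the right side would be smaller than $\underline\tau+\alpha(2w-\underline\tau)/w^2\le\underline\tau+\alpha/\underline\tau$. Hence $w\ge(t+\underline\tau)/2$, which gives $w^2\ge\underline\tau t$ and $w\ge\underline\tau+\Delta$.

Finally, $\phi'(w)=0$ and $\underline\tau>4h$ give $\Delta^2>2hw>2h(4h+\Delta)$. Therefore $\Delta>4h$. ∎

On each circle $|w|=r$, the function $F$ increases strictly with $u$. So $F<1$ throughout the annulus $r_b<r<r_a$, and the *noise bulk*, the part of $\mu$ below $b$, has $r\le r_b$.

For $r\ge r_a$ we have $F(-r)\le(\alpha+\sqrt\alpha)/r<1$. Each such circle therefore meets $\partial\mathcal D$ at exactly one point other than $-r$. Consequently, $R$ increases strictly with $y$ on $[a,\infty)$.

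Let $e$ be the upper edge of $\mu$. On $[a,e]$, the curve $w(y)$ consists of finitely many arcs with $F=1$, joined by real segments inside $(\nu_-,\nu_+)$. It ends at $w(e)>\nu_+$, since $F$ decreases on $(\nu_+,\infty)$.

**Lemma 2.** *If $\nu_{H^*}\ge\nu\ge\nu_0$ for large $L$, then almost surely*

$$\limsup y_{H^*+1}\le x_+,\qquad \liminf y_{H^*}\ge a(\nu).$$

(Proof) The first bound follows from Weyl's inequality and Proposition 2(b). For the second, we use a deformation argument familiar from exact separation theorems such as [6]. Replace $U^*$ by $\lambda U^*$, with $\lambda\ge1$ fixed. By (10), monotonicity and Proposition 2(c), every compact subinterval of $(x_+,a(\nu))$ is eventually free of eigenvalues.

For a large fixed $\lambda$, Weyl's inequality puts $y_{H^*}$ above this subinterval. Moreover, $\sqrt{y_{H^*}}$ is Lipschitz in $\lambda$, uniformly in $L$. It therefore cannot cross the subinterval as $\lambda$ decreases to one along a sufficiently fine finite grid. ∎

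### 3.3 Noise Bulk

Let $\Gamma$ be a circle $|w|=r_0$ with $r_b<r_0<r_a$. Its image $\phi(\Gamma)$ is a simple loop around the noise bulk. For $\mathcal F$ holomorphic on and inside this loop, contour deformation and integration by parts give

$$\alpha\int_0^by\mathcal F'\,d\mu=\frac1{2\pi i}\oint_\Gamma\mathcal F(\phi)\,dP,\qquad \frac1\pi\int_0^b\mathcal F'v\,dy=\frac1{2\pi i}\oint_\Gamma\mathcal F(\phi)\,dw. \tag{12}$$

**Lemma 3.** *We have $\mu[0,b]=1-\xi$ and*

$$N:=\int_0^by\,d\mu=C_0(1-\xi)(1-\alpha\xi).$$

*The probability law $y\,d\mu/N$ on $[0,b]$ has mean at most $C_0(1+\alpha)$ and variance at most $\alpha C_0^2$.*

(Proof) On $\Gamma$, the inequality $F<1$ implies $\operatorname{Re}A>0$. Also $d\phi/A=A\,dw+2w\,dA+(1-\alpha)\,dA/A$. Integrating (4) thus gives $\alpha\mu[0,b]=\operatorname{Res}_0A=p$.

Use $\omega=wC(w)$ as a coordinate near zero, so that $dP=d\omega$. The nonconstant Taylor coefficients of $C(w)$ are negative. Hence $C=C_0+C_1\omega+C_2\omega^2+\cdots$ with $C_1,C_2\le0$. The Laurent coefficients of $\phi=C\cdot(\omega+p+q+pq/\omega)$ therefore satisfy

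$$d_{-1}=C_0pq,\qquad d_0\le C_0(p+q),\qquad d_1\le C_0.$$

Applying (12) to $y$, $y^2/2$ and $y^3/3$ shows that $\alpha N=d_{-1}$, that the mean is $d_0$, and that the variance is $d_{-1}d_1$. ∎

The next lemma transfers the response of the noise bulk to the signal bulk, using one weight for all atoms.

**Lemma 4.** *There is a nonnegative, non-increasing function $n$ on $(b,\infty)$ such that every atom $\nu$ of $\rho$ satisfies*

$$\int_0^b\frac v{\ell_\nu}\,dy=\int_a^en\,\frac v{\ell_\nu}\,dy. \tag{13}$$

*Moreover, $n(y)<-g'(y/s)$ whenever $s\ge C_0$ and $y>s\underline x$.*

(Proof) Let $\mathcal D'\supset\mathcal D$ be the domain bounded by $(-\infty,r_a]$ and $w([a,\infty))$. Let $\zeta(w)=w+O(1/w)$ map it conformally onto the upper half-plane. The maximum principle gives $\operatorname{Im}\zeta\le\operatorname{Im}w$.

The function $\Theta(z)=\zeta(w(z))=z+O(1)$ is real on $\mathbb R\setminus[0,b]$. Its Nevanlinna representation gives, for $y>b$,

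$$\Theta'(y)=1+n(y),\qquad n(y)=\frac1\pi\int_0^b\frac{\operatorname{Im}\Theta(x)}{(y-x)^2}\,dx\le\frac1\pi\int_0^b\frac{v(x)}{(y-x)^2}\,dx.$$

Both $1/(w(z)-\nu)$ and $1/(\zeta^{-1}(z)-\nu)$ are Cauchy transforms of probability laws. They are continuous up to the real axis, since $\nu\notin\overline{\mathcal D'}$. Equating the total masses gives $\int_0^e(v/\ell_\nu)\,dy=\int_a^e\Theta'(v/\ell_\nu)\,dy$, which is (13).

Now choose $\Gamma$ with $\phi(r_0)<y$. By the argument principle, $\phi=y$ has exactly one root $w_*$ inside $\Gamma$. Taking $\mathcal F(z)=1/(y-z)$ in (12) gives $n(y)\le-1/\phi'(w_*)$.

Put $\tau=\tau(y/s)$ and $\eta=s\tau$. Since $\nu_->2\alpha$, we have $C_0\ge1-\xi/2$, and hence $pq\le\alpha s^2$. Therefore $pq/\eta\le\sqrt{pq}\le r_b$, and

$$\phi(pq/\eta)\le\alpha s^2/\eta+(1+\alpha)s+\eta=y.$$

As $\phi(0+)=\infty$, we get $0<w_*\le pq/\eta$. By (9), $-\phi'(w_*)>pq/w_*^2-1\ge\tau^2/\alpha-1$, which proves the bound. ∎

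## 4 Analysis of EVB When the Rank Is Proportional

In this section, we bound the noise variance estimator, identify the least favorable signals, and derive the thresholds. Define

$$G_\rho(s)=\int g(y/s)\,d\mu_\rho(y),\qquad \Omega_\rho(s)=\int_1^s\big(1-G_\rho(s')\big)\frac{ds'}{s'},\qquad s_\rho=a/\underline x.$$

For $\rho=\delta_t$ we write $G_t$, $\Omega_t$ and $s_t$. The density bound after (6) upgrades Proposition 2(a) to convergence in Kolmogorov distance. Since $g$ has bounded variation, almost surely

$$\sup_{s>0}\Big|\frac1L\sum_jg(y_j/s)-G_{\rho_L}(s)\Big|\to0. \tag{14}$$

The same density bound absorbs the replacement of $L/M$ by $\alpha$ in $g$.

### 4.1 Bounds for the Noise Variance Estimator

By (2) and (14), part (b) below excludes local minima at or below the true noise variance.

**Theorem 1.** *Let $\nu_-\ge\nu_0$.*

*(a) For $C_0\le s\le s_\rho$, the derivative of $G_\rho(s)$ with respect to each atom is negative. The function $sG_\rho(s)$ is convex on $[1,s_\rho]$.*

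*(b) For $0<s\le1$, we have $G_\rho(s)\ge1+\alpha\xi^2$.*

(Proof) (a) By (10), $b<s\underline x\le a$. By (7) and (13), the derivative is a positive multiple of $\int_a^e(g'(y/s)+n)(v/\ell_\nu)\,dy$. This is negative by Lemma 4. Convexity holds because

$$2s\tau(y/s)=y-(1+\alpha)s+\sqrt{(y-x_+s)(y-x_-s)}$$

is concave in $s$.

(b) The signal bulk contributes at least $\xi(1+\alpha)$ to $G_\rho(s)$, and $N/C_0+\xi(1+\alpha)=1+\alpha\xi^2$. For $s<C_0$, it thus suffices to show that the noise bulk contributes more than $N/C_0$.

Suppose that it does not. Under the law $y\,d\mu/N$ on $[0,b]$, let $\theta$ be the probability of $\{y\ge s\underline x\}$. Then $\theta>0$, since otherwise the contribution would be $N/s$. Let $x$ be the conditional mean of $y/s$ on this event. The function

$$2\tau(x)/x=1-(1+\alpha)/x+\sqrt{(1-x_+/x)(1-x_-/x)}$$

is concave. By Jensen's inequality, the contribution is at least $(N/s)(1-\theta\tau(x)/x)$. Hence $s\ge C_0(1-\theta\tau(x)/x)$. On the other hand, (10), Lemma 3 and the Cauchy–Schwarz inequality give

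$$sx\le C_0\Big(1+\alpha+\sqrt\alpha\min\big\{2,\sqrt{(1-\theta)/\theta}\big\}\Big).$$

With $\kappa=\tau(x)/\sqrt\alpha>2$, these combine to

$$(1-\theta)\kappa+1/\kappa\le\min\big\{2,\sqrt{(1-\theta)/\theta}\big\}.$$

The left side is positive and at least $2\sqrt{1-\theta}$, so $\theta\le1/4$. Then $3\kappa/4+1/\kappa\le2$, which is false for $\kappa>2$.

The case $s=C_0$ follows by continuity. If $C_0<s<1$, scale all atoms up until $C_0=s$. By (a), this only decreases $G_\rho(s)$. Continuity covers $s=1$. ∎

### 4.2 Least Favorable Signals

We first compare the responses (7) of different atoms. Write $\ell_\pm=\ell_{\nu_\pm}$. A function *crosses upward at $y_0$* if it is strictly below its value at $y_0$ to the left of $y_0$, and strictly above that value to the right.

**Lemma 5.** *The following hold on $[a,e]$.*

*(a) If $0\le t\le\nu_-$, $t<\nu_+$ and $t\nu_+\le6\nu_-^2$, then $\ell_t/\ell_+$ is strictly increasing.*

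*(b) If $\nu_-<\nu_+$, then $\ell_-/\ell_+$ crosses upward at every point with $R\ge\nu_-\nu_+$.*

*(c) If $\nu_+>6\nu_-$, then $1/\ell_+$ crosses upward at every point with $R<\nu_-\nu_+$.*

(Proof) *Size of the arcs.* On an arc, put $\epsilon=\sqrt{h/X}$. The inequality $\nu\le r+\sqrt{\ell_\nu}$ and Cauchy–Schwarz give $rJ\le X(1+\epsilon)$. Suppose $X\le kh$ with $k\ge1$. Then

$$(p+X)(q+X)\le\alpha+(k-1)h(1+\alpha)+(k-1)^2h^2\le\alpha(k+1)^2/4,$$

so $F=1$ implies $r\le(k+\sqrt k)h+(k+1)\sqrt\alpha/2$. For $k=3$ this is less than $\underline\tau+4h$, by (3) and $h<\sqrt\alpha/2$. For $k=9$ it is less than $3(\underline\tau+4h)$. Lemma 1 therefore gives

$$\epsilon^2<1/3\ \text{ on all arcs},\qquad \epsilon<1/3\ \text{ where } r\ge3\nu_-. \tag{15}$$

*Direction of the arcs.* Let a dot denote $d/dR$ along an arc, so that $\dot\ell_\nu=1-2\nu\dot u$. Put

$$W=\frac{h(2c\nu+p+q+2X)}{\ell_\nu^2},\qquad Z=\frac{pq-X^2}{R^2}.$$

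The equation $c^2=(p+X)(q+X)/R$ and its derivative give, respectively,

$$E[W\ell_\nu]+ZR=1-J^2,\qquad 2\dot u\,E[W\nu]=EW+Z. \tag{16}$$

(a) Put $Q_t=(R-t\nu_+)/\ell_+$. Then $\ell_t/\ell_+=t/\nu_++(1-t/\nu_+)Q_t$. On the real segments, $dQ_t/dr=2\nu_+(r-t)/(\nu_+-r)^3>0$. On the arcs, (16) yields

$$\frac{\ell_+^2E[W\nu]}{\nu_+}\,\dot Q_t=1-J^2-Zt\nu_++E[W(\nu-t)(\nu_+-\nu)].$$

The right side is positive if $Z\le0$. Suppose $Z>0$. Lemma 1 and (3) give $R^2>6\alpha\nu_-^2\ge pq\,t\nu_+$, so $Zt\nu_+<1-X^2/(pq)$. Also $J^2\le4X^2/R<X^2/(pq)$. The right side is again positive.

(b) We have $Q_{\nu_-}=(1-\nu_-\nu_+/R)Q_0$. This is negative where $R<\nu_-\nu_+$. Elsewhere it is nonnegative and strictly increasing, by (a) with $t=0$.

(c) Put $D=\sqrt{\ell_+}$. At a point with $R<\nu_-\nu_+$, we have $D>(1-1/\sqrt6)\nu_+$. It suffices to show that $\ell_+$ decreases strictly wherever this last inequality holds. This is clear on the real segments. On the arcs, (16) gives

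$$-E[W\nu]\,\dot\ell_+=E[W(\nu_+-\nu)]+Z\nu_+.$$

We use $W\ge2hX/\ell_\nu^2$, $\nu_+-\nu\ge(D-\sqrt{\ell_\nu})_+$ and $Z>-X^2/R^2$. The function $x^2(D-x^{-1/2})_+$ is convex, and $E[1/\ell_\nu]=(\epsilon r)^{-2}$. Jensen's inequality then gives

$$-E[W\nu]\,\dot\ell_+\ge\frac{2X^2}{\epsilon^2R^2}\Big(D-\epsilon r-\frac{\epsilon^2\nu_+}2\Big).$$

Here $\nu_+<1.7D$ and $D>3\nu_-$. If $r\le D$, the bracket is positive by (15), since $1/\sqrt3+0.85/3<1$. If $r>D$, then $\epsilon<1/3$ and $r\le\nu_++D<2.7D$. The bracket is again positive, since $0.9+0.85/9<1$. ∎

We apply Lemma 5 to the test functions

$$f(y)=g(y/s)\quad(s\ge1),\qquad f(y)=\int_{s_1}^{s_2}g(y/s)\frac{ds}s\quad(1\le s_1<s_2). \tag{17}$$

**Lemma 6.** *Let $f$ be as in (17), and write $\mathcal L=\mathcal L_f$.*

*(a) Suppose that $\mathcal L[1-J]=0$, that $\mathcal L[1/\ell_+]\ge0$, and that $\mathcal L[1/\ell_\nu]\le0$ for every atom $\nu<\nu_+$. Then $\rho$ is a point mass.*

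*(b) If $\rho=\delta_t$ and $\partial_t\int f\,d\mu=0$, then $\partial_\xi\int f\,d\mu>0$.*

(Proof) The function $f$ has a constant slope $\beta>0$ on $(0,\underline x)$. Put $d\chi=df+\beta n\,dy$ on $(b,\infty)$. By (13), every atom satisfies

$$\pi\mathcal L[1/\ell_\nu]=\int_a^e\frac v{\ell_\nu}\,d\chi. \tag{18}$$

Both $df$ and $d\chi$ are first positive and then negative, with sign changes at points $y_0\le y_1$, respectively. For the first type of $f$, this follows from Lemma 4. For the second type, there are three ranges:

- Below $s_1\underline x$, both densities are positive.
- On $(s_1\underline x,s_2\underline x)$, both decrease strictly, since $f'=g(y/s_1)/y-1/s_2$.
- Above $s_2\underline x$, we have $f'+\beta n=\int_{s_1}^{s_2}(g'(y/s)+n)s^{-2}\,ds<0$.

(a) Suppose $\nu_-<\nu_+$. Replace $y_0$ and $y_1$ by their nearest points in $[a,e]$.

First assume $\nu_+\le6\nu_-$ or $R(y_1)\ge\nu_-\nu_+$. Put $\lambda=\ell_+(y_1)/\ell_-(y_1)$. By Lemma 5(a) or (b), the function $1/\ell_--\lambda/\ell_+$ has the sign of $d\chi$ on $[a,e]$. Then (18) gives $\mathcal L[1/\ell_-]>\lambda\mathcal L[1/\ell_+]\ge0$, a contradiction.

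Otherwise, $\nu_+>6\nu_-$ and $R(y_0)<\nu_-\nu_+$. By Lemma 5(c), the function $1-\ell_+(y_0)/\ell_+$ has the sign of $df$ on $[a,e]$. It is also positive on the noise bulk, where $\ell_+\ge(\nu_+-r_b)^2>\ell_+(a)\ge\ell_+(y_0)$. Hence $\mathcal L[1]>\ell_+(y_0)\mathcal L[1/\ell_+]$. But the hypotheses and $J(y_0)<1$ give

$$\mathcal L[1]=\mathcal L[J]\le h\rho\{\nu_+\}\nu_+\,\mathcal L[1/\ell_+]\le\ell_+(y_0)\,\mathcal L[1/\ell_+],$$

again a contradiction.

(b) Now (18) vanishes, so $a<y_1<e$. On $(a,e)$ we have

$$\vartheta=\frac v{\ell_t}\int_0^t\frac{\ell_t}{\ell_{t'}}\,dt',$$

and the integral decreases in $y$ by Lemma 5(a). Thus $\int_a^e\vartheta\,d\chi\ge0$. Also $d\chi\ge0$ on $[\underline x,a]$, and $\vartheta=\pi$ on $[b,a]$. Therefore

$$\frac1{\pi\beta}\int\vartheta\,df\ge\underline x-b-\int_{\underline x}^\infty n\,dy\ge\underline x-x_+-\frac\alpha{\underline\tau}=\underline\tau-2\sqrt\alpha>0.$$

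The second inequality uses Lemma 4 with $s=1$. Now apply (8). ∎

Suppose that $\nu\ge\nu_0$ and $\bar s$ satisfy

$$1<\bar s<s_\nu,\qquad G_\nu(\bar s)<1. \tag{19}$$

Define

$$\Psi^{\rm any}_\rho(s)=G_\rho(s)-1,\qquad \Psi^{\rm glob}_\rho(s)=\min_{[1,\bar s]}\Omega_\rho-\Omega_\rho(s).$$

Negativity on $[\bar s,\infty)$ excludes local minima there in the first case, and global minima in the second.

**Theorem 2** (Flat signals are least favorable). *Assume (19), let $\nu<K<\infty$, and let $\Psi$ be either function above. Suppose that $\Psi_t(s)<0$ for all $t\in[\nu,K]$ and $s\ge\bar s$. Then*

$$\sup_\rho\ \sup_{s\ge\bar s}\Psi_\rho(s)<0,$$

*where $\rho$ ranges over all finitely supported laws on $[\nu,K]$.*

(Proof) Put $\gamma=G_\nu(\bar s)<1$. By Theorem 1, $G_\rho(\bar s)\le\gamma$, and $G_\rho=1$ has exactly one root $s_1$ in $(1,\bar s)$. This root is the unique minimizer of $\Omega_\rho$ on $[1,\bar s]$.

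Since $sG_\rho(s)$ is non-decreasing, $G_\rho(s)\le\gamma\bar s/s$ for $s\le\bar s$. In particular $\gamma\bar s>1$, and

$$\Omega_\rho(\bar s)-\Omega_\rho(\gamma\bar s)\ge\gamma-1-\log\gamma>0.$$

So both versions of $\Psi_\rho(\bar s)$ are uniformly negative. Since $G_\rho(s)=O(1/s)$ uniformly, there is also an $S$ with $\Psi_\rho(s)\le-1/2$ for all $\rho$ and $s\ge S$.

Fix the number and the weights of the atoms. Maximize $\Psi_\rho(s)$ over their positions in $[\nu,K]$ and over $s\in[\bar s,S]$. Only a maximizer with $\bar s<s<S$ remains to be considered.

For $\Psi^{\rm any}$, take $f=g(\cdot/s)$. By (6), $\mathcal L_f[1-J]=-\alpha sG_\rho'(s)=0$. For $\Psi^{\rm glob}$, take the second function in (17) with $s_2=s$. Then $\mathcal L_f[1-J]=\alpha(G_\rho(s_1)-G_\rho(s))=0$.

In both cases, (7) gives the derivatives of $\Psi$ with respect to the atoms. For $\Psi^{\rm glob}$, this uses the envelope theorem and the uniqueness of $s_1$. If $\nu_-<\nu_+$, the top atoms can be lowered and all others can be raised. The hypotheses of Lemma 6(a) then hold, which is a contradiction.

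Hence the maximizer is flat. Its value is at most the maximum of $\Psi_t(s)$ on $[\nu,K]\times[\bar s,S]$, which is negative and independent of the weights. ∎

### 4.3 Sharp Recovery Condition

We consider three classes of estimators of $s$. Each is paired with a condition on a flat signal of strength $t\ge\nu_0$.

| Class $\bullet$ | Estimators | Condition on $t$ |
|---|---|---|
| first | the smallest local minimizer of $\widehat\Omega$ | $\min_{[1,s_t]}G_t<1$ |
| glob | all global minimizers | $\min_{[1,s_t]}\Omega_t<\min_{[s_t,\infty)}\Omega_t$ |
| any | all local minimizers | $\max_{[s_t,\infty)}G_t<1$ |

Let $\nu^\bullet=\nu^\bullet(\alpha,\xi)$ be the supremum of the $t\ge\nu_0$ at which the condition fails. Each condition implies the one above it, and all fail at $\nu_0$ by Theorem 1(b). Thus

$$\nu_0\le\nu^{\rm first}\le\nu^{\rm glob}\le\nu^{\rm any}\le\infty.$$

**Theorem 3.** *In the large-scale limit of Section 2.1, the following hold for each of the three classes.*

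*(a) If $\liminf\nu_{H^*}>\nu^\bullet$, then almost surely, for all large $L$, every estimator in the class gives $\widehat H=H^*$.*

*(b) For every $\nu<\nu^\bullet$, there is a sequence of flat signals, with a fixed strength $t>\nu$ and $H^*/L\to\xi$, for which recovery fails. Almost surely, for all large $L$, some estimator in the class gives $\widehat H<H^*$. If $\nu<\nu^{\rm first}$, the sequence can be chosen so that every local minimizer does so.*

(Proof) If $\nu>\nu^{\rm first}$, we can choose $\bar s$ satisfying (19). For $t\ge\nu$, the function $sG_t(s)-s$ is convex on $[\bar s,s_t]$ and negative at $\bar s$. So on this interval $\Omega_t$ increases and then possibly decreases. For the classes glob and any, it follows that

$$\text{the condition holds at }t\iff\Psi^\bullet_t<0\text{ on }[\bar s,\infty). \tag{20}$$

(a) Choose $\nu$ with $\nu^\bullet<\nu<\liminf\nu_{H^*}$, and an upper bound $K$ for the strengths. By Lemma 2, eventually every $s\in[1,\bar s]$ gives $\widehat H=H^*$.

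By (2), (14) and Theorem 1, eventually $\widehat\Omega$ decreases strictly on $(0,1]$ and increases just to the left of $\bar s$. Its smallest local minimizer thus lies in $[1,\bar s]$.

For the class any, (20), Theorem 2 and (14) give $\widehat G<1$ on $[\bar s,\infty)$. So there is no local minimizer beyond $\bar s$.

For the class glob, choose a fixed $S$ beyond which eventually $\widehat G<1$. By (14), $\widehat\Omega-\widehat\Omega(1)-\Omega_{\rho_L}\to0$ uniformly on $[1,S]$. Theorem 2 then places every global minimizer in $[1,\bar s]$.

(b) For flat signals of strength $t\ge\nu_0$, Proposition 2(a) and Lemma 3 give $\limsup y_{H^*}\le a(t)$. It is therefore enough to find an estimator that stays above $s_t$ by a fixed margin.

First let $\nu<\nu^{\rm first}$. Take $t=\nu_0$ if $\nu<\nu_0$, and any $t\in(\nu,\nu^{\rm first})$ otherwise. By Theorem 1, including its strict monotonicity, $G_t>1$ on $(0,s_t]$. The same holds, with a uniform margin, on a slightly longer interval. By (14), that interval eventually contains no local minimizer.

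Now let $\nu^{\rm first}\le\nu<\nu^\bullet$. Increase $\nu$ slightly and choose $\bar s$ as in (19). By (20), $\Psi^\bullet_t(s)\ge0$ for some $t>\nu$ and $s>\bar s$.

Suppose that the inequality is strict for some such pair. For the class any, convexity and continuity give a point $s'>s_t$ with $G_t(s')>1$. Eventually $\widehat\Omega$ decreases near $s'$, so it has a local minimizer beyond $s'$.

For the class glob, every global minimizer of $\Omega_t$ exceeds $\bar s$ and satisfies $G_t=1$. It cannot lie in $(\bar s,s_t]$, because convexity would make $\Omega_t$ increase from $\bar s$ up to it. So the global minimizers form a compact subset of $(s_t,\infty)$. Uniform convergence carries this conclusion to $\widehat\Omega$.

It remains to treat the case where $\Psi^\bullet_t(s)\le0$ for all such pairs, with equality at one of them. That pair is an interior maximum, so $\partial_t\Psi^\bullet=0$ there. Lemma 6(b), with $f$ chosen as in the proof of Theorem 2, gives $\partial_\xi\Psi^\bullet>0$.

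The strict case therefore applies, with the same $t$, to rank ratios $\xi_k\downarrow\xi$. Choose increasing $L_k$ such that the signals of rank $\lfloor\xi_kL\rfloor$ fail for all $L\ge L_k$ with probability at least $1-2^{-k}$. Use these signals for $L_k\le L<L_{k+1}$. The Borel–Cantelli lemma completes the proof. ∎

## 5 Discussion

Here, we examine the size of the thresholds and the consequences for implementation.

### 5.1 Size of the Thresholds

**Corollary 1.** *Fix $\alpha$, and put $\delta=1-\xi(1+\alpha)>0$.*

*(a) As $\xi\to0$, each of the three thresholds equals*

$$\underline\tau+2\underline\tau\sqrt{\frac{\alpha\xi(2\underline\tau+1+\alpha)}{\underline\tau^2-\alpha}}+O(\xi).$$

*(b) The threshold $\nu^{\rm any}$ is finite if $\xi<1/\underline x$, and infinite if $\xi>1/\underline x$.*

*(c) The other two thresholds are finite. As $\delta\to0$,*

$$\nu^{\rm first}\sim\frac{4\alpha^2}{(1+\alpha)^3\delta^2},\qquad \log\nu^{\rm glob}\sim\frac1\delta\Big(\log(1+\alpha)-\frac{\alpha\log\alpha}{1+\alpha}\Big).$$

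(Proof) (a) Since $G_t(s)\le1/s+\xi\underline x$, we have

$$\underline x\le a(\nu^\bullet)\le\underline x/(1-\xi\underline x)\qquad\text{for }\xi<1/\underline x.$$

For bounded $t\ge\nu_0$, equation (9) gives $\Delta=t\sqrt{h(2t+1+\alpha)/(t^2-\alpha)}+O(h)$. By (11),

$$a(t)=1+\alpha+t+\alpha/t-2\Delta(1-\alpha/t^2)+O(h).$$

Solving $a(t)=\underline x+O(\xi)$ proves the expansion.

(b) Finiteness was shown in (a). By Weyl's inequality, $a(t)/t$ and $e/t$ tend to one as $t\to\infty$, uniformly in $\xi$. Thus $G_t(t/x)\to\xi x$ for $0<x<\underline x$. If $\xi\underline x>1$, choosing $x\in(1/\xi,\underline x)$ violates the condition for all large $t$.

(c) On $[1,s_t]$,

$$G_t(s)-1=\frac Ns-\delta+\int_a^e\frac{\alpha\,d\mu}{\tau(y/s)}.$$

The integral is at least $\alpha\xi s/e$, and it is asymptotic to $\alpha\xi s/t$ when $s=o(t)$. So the condition requires $e>4\alpha\xi N/\delta^2$, and the choice $s=2N/\delta$ attains this bound asymptotically. The limits $\xi\to1/(1+\alpha)$ and $N\to\alpha/(1+\alpha)^2$ give the first formula.

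For the second, put $I(x)=\int_x^\infty(g(x')-1-\alpha)\,dx'/x'$. This function has its unique maximum at $1+\alpha$ and then decreases to zero. Using $x\psi'=g-1$, the maximum is $I_0=(1+\alpha)\log(1+\alpha)-\alpha\log\alpha$. For $s\ge1$,

$$\Omega_t(s)=\delta\log s-N(1-1/s)-\int_a^e\big(I(y/s)-I(y)\big)\,d\mu.$$

This is at least $\delta\log s-1-I_0$. Since $\Omega_t(1)=0$ and $s_t\to\infty$, the threshold $\nu^{\rm glob}$ is finite.

Now let $\delta\to0$, with $\lambda=\delta\log t$ bounded away from zero. The minimum over $s\ge s_t$ is $\lambda-N-\xi I_0+o(1)$, and $s=t/(1+\alpha)$ attains this value. The minimum over $[1,s_t]$ is at most $\Omega_t(1/\delta)=-N+o(1)$. Splitting at $s=\delta t$ shows that it is at least

$$\min\{-N,\ \lambda-N-\xi I(\underline x)\}-o(1).$$

The condition thus holds when $\lambda$ exceeds $\xi I_0$ by a fixed amount, and fails when $\lambda$ falls short by a fixed amount. ∎

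The limit $\underline\tau$ in (a) agrees with the bounded-rank result of [13]. The formula there is $\underline\tau+O(\xi)$, so it does not remain sufficient at small fixed $\xi>0$. Part (b) shows that the constant $1/\underline x$ in (1) is the right one for an arbitrary local search.

### 5.2 Implementation

The flat densities that define the thresholds have a closed form. For $X>0$, put

$$\sigma=\sqrt{(p+X)(q+X)},\qquad r=\frac{\sigma+\sqrt{\sigma^2+4tX}}2,$$
$$c=\frac\sigma r,\qquad u=\frac{r^2+t^2-hr^2/X}{2t}.$$

These formulas solve $F=1$. By (5) and (6), as $X$ ranges over the values with $|u|<r$, the density is traced out by

$$y=c(2cu+p+q+2X),\qquad \mu'(y)=\frac{c\sqrt{r^2-u^2}}{\pi\alpha y}.$$

Our results favor searching upward from a small noise variance. Suppose that $\liminf\nu_{H^*}>\nu^{\rm first}$, and iterate $s\leftarrow s\widehat G(s)$ from any positive value below the true variance. This map is non-decreasing, so for large $L$ the iterates stay below $\bar s$. By Theorem 1(b), they grow by a factor of at least $1+\alpha\xi^2/2$ until they pass the true variance. From then on, every iterate gives the correct rank.

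For example, let $\alpha=1$ and $\xi=0.2$, so that $\underline\tau\approx2.513$ and $\underline x\approx4.911$. Formula (1), which addresses an arbitrary local search, asks for $\nu$ above $200$. For $t=7.5$, we have $F(5.7)<1$ and $\phi(5.7)>6.03$, so $s_t>1.22$. Moreover, $G_t(1.22)\le N/1.22+\xi g(\underline x)<1$. Hence $\nu^{\rm first}\le7.5$.

## 6 Conclusion

We determined the worst-case signal thresholds for rank recovery by EVB when the rank is proportional to the matrix size, for bounded strengths and i.i.d. noise with a finite fourth moment. Flat signals are least favorable for local and for global search, which reduces the thresholds to explicit one-dimensional integrals. The behavior exactly at a threshold, and the finite-size width of the transition, remain open.
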